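# Approximating Sticky Observation Robustness in POMDPs: Treewidth and Controller Memory in Place of the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Kraske et al. (2026) ask how far the observation model of a POMDP can move before a given finite-state controller misses its performance target. In the sticky variant, one perturbed model stays in force throughout execution. Their running-time bound for it is exponential in the number of uncertain probabilities, and they leave a more scalable algorithm open.

**Objectives:** We identify structure that makes the sticky variant tractable with arbitrarily many uncertain probabilities. We treat infinite-horizon objectives (failure probability and nonnegative discounted cost) and support-preserving perturbations with a positive probability floor.

**Methods:** We describe a value function by the order of its values and the approximate sizes of the gaps between them. Such descriptions can be glued along a tree decomposition, and they certify values up to a relative error independent of the expected duration of a run.

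**Results:** Let $L$ be the input length, $w$ the treewidth of the state graph, and $\nu$ the largest number of controller nodes that occur with one state. We compute a perturbation within a factor $1+\varepsilon$ of the worst in time $(L/\varepsilon)^{O((w+1)\nu)}$. Within the same bound, and up to a factor $1+\varepsilon$ in the performance threshold, we compute the sticky radius and a cheapest non-sticky allocation of sensor tolerances. Under the Exponential Time Hypothesis, the exponent for the sticky problem is optimal up to a constant factor. Exact evaluation is hard at treewidth two, and finite-horizon approximation is hard on trees.

**Conclusions:** Unless P = NP, a minor-closed family of state graphs admits a fully polynomial approximation scheme for every fixed controller exactly when it has bounded treewidth.

## 1 Introduction

Consider a controller that watches a buffer through a noisy gauge and must prevent overflow. The gauge may be miscalibrated differently at each buffer level, so a buffer with ten thousand levels has at least ten thousand uncertain probabilities. Each of them is fixed during operation. The designer wants to know how much miscalibration the controller tolerates.

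Kraske, Ho, Rossi, Lahijanian and Sunberg (2026) formalize this as the sticky variant of the Policy Observation Robustness Problem. Their method bisects on the size of the perturbation and evaluates a parametric Markov chain at each step. The evaluation is difficult because one observation distribution is shared by several controller nodes, and an error that harms one node may help another. Letting the perturbation depend on the history removes this coupling and gives a polynomial-time problem, the non-sticky variant, whose answer can be conservative. Their open directions include a sticky algorithm that scales with the model, an analysis of bisection under approximate evaluation, and feedback about individual observation distributions.

We address these questions using a special feature of observation uncertainty. A perturbed distribution is shared between controller nodes, but it belongs to a single POMDP state. Two regions of the state space therefore interact only through the values on their common boundary. The obstacle is precision. Failure probabilities can be exponentially small and runs exponentially long, so a uniform grid of boundary values would need exponentially many points. We show that it suffices to know the *differences* between boundary values to inverse-polynomial *relative* accuracy.

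The positive results below concern infinite-horizon objectives and support-preserving perturbations with a positive floor. With $L$, $w$ and $\nu$ as in the abstract, we make four contributions.

1. We approximate the sticky worst case within a factor $1+\varepsilon$ in time $(L/\varepsilon)^{O((w+1)\nu)}$. The exponent does not depend on the number of uncertain probabilities. For a fixed controller, this is polynomial at bounded treewidth, and the exponent is $O(\sqrt{|S|})$ on planar state graphs. The method also applies to simple parametric Markov chains.
2. We show that bisection with this approximate evaluator returns a safe radius that is maximal up to a factor $1+\varepsilon$ in the threshold.
3. For the non-sticky variant, we choose a separate tolerance for each observation distribution at minimum cost, with the same slack in the threshold.
4. We prove that the exponent of the sticky algorithm is optimal up to a constant under the Exponential Time Hypothesis (ETH). We also classify minor-closed families, and show that neither the approximation nor the infinite horizon can be dropped unless P = NP.

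### 1.1 Related Work

*Parametric and Uncertain Markov Models*

The distinction between sticky and non-sticky uncertainty is due to Bovy et al. (2024). Kraske et al. evaluate the sticky variant by parameter lifting (Quatmann et al., 2016), which subdivides the parameter space. Parametric reachability is solvable in polynomial time for a fixed number of parameters (Baier et al., 2020). In general, its non-strict threshold problem is complete for the existential theory of the reals (Junges et al., 2021). Bovy et al. (2026) obtain completeness for the same class for controller problems in multi-environment POMDPs. Our reductions use the idea, due to Chonev (2019) and Junges et al. (2021), of evaluating a polynomial by sampling its monomials.

*Algorithms for Bounded Treewidth*

Treewidth has been used for Markov chains and MDPs (Asadi et al., 2020) and for stochastic games (Chatterjee et al., 2023). In those models, choices at different states are independent.

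The closest method is that of Bienstock and Muñoz (2018), who solve polynomial programs of bounded treewidth up to an additive violation of each constraint. For Bellman equations, that violation is multiplied by the expected duration of a run. Their approach thus gives a bound like ours when runs are polynomially long and additive error suffices. We obtain relative error with no dependence on the duration. Faenza et al. (2022) prove treewidth-based lower bounds for general quadratically constrained programs. Rounding inside a dynamic program goes back at least to Ibarra and Kim (1975).

*Perturbation Bounds and Sensor Design*

Small relative changes in transition probabilities cause small relative changes in hitting and stationary probabilities. This is classical (Freidlin and Wentzell, 1984; O'Cinneide, 1993), and Solan (2003) uses it for stochastic games. Lemma 1 is a version of this fact. Our contribution is to turn it into a finite system of local certificates.

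Konsta et al. (2024) and Zvizdenco et al. (2026) choose which states a policy may distinguish under a budget. Our allocation problem keeps the policy fixed and chooses how accurate each sensor must be.

### 1.2 Outline

Sections 2 and 3 define the model and the problems. Section 4 develops the general algorithm. Sections 5 and 6 apply it to the sticky and non-sticky variants. Section 7 states the lower bounds, which are proved in the appendices.

## 2 Preliminaries

### 2.1 POMDPs

A POMDP has finite sets $S$, $A$ and $O$ of states, actions and observations, and an initial belief $b_0$. We add two terminal outcomes, failure $\top$ and safe termination $\bot$. Action $a$ in state $s$ leads to an element of $S\cup\{\top,\bot\}$ drawn from $T(\cdot\mid s,a)$. On entering $s'\in S$, the controller receives an observation drawn from $Z(\cdot\mid a,s')$. The nominal observation model is $Z_0$. Numerical inputs are rational and written in binary.

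For a given policy, $F(Z)$ denotes the probability of eventually reaching $\top$.

**Remark 1.** This objective includes discounted value. Given costs $c(s,a)\in[0,c_{\max}]$ and a discount $\gamma<1$, terminate at each step with probability $1-\gamma$, and declare failure with conditional probability $c(s,a)/c_{\max}$. The expected discounted cost is then $c_{\max}F(Z)/(1-\gamma)$. For rewards, take $c=R_{\max}-R$. The discount affects our running times only through its bit length.

### 2.2 Finite-State Controllers and the Two-Step Chain

A finite-state controller (FSC) has a node set $N$, an initial node $n_0$, an action $\alpha(n)$ for each node, and an update $\operatorname{next}(n,o)$. We represent its execution by the two-step chain of Kraske et al.:

- The initial state $q_I$ moves to $(s,n_0,0)$ with probability $b_0(s)$.
- The state $(s,n,0)$ moves to $(s',n,1)$, $\top$ or $\bot$ according to $T(\cdot\mid s,\alpha(n))$.
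- The state $(s,n,1)$ draws $o\sim Z(\cdot\mid\alpha(n),s)$ and moves to $(s,\operatorname{next}(n,o),0)$.

We keep the terminals and the states reachable under $Z_0$. Our perturbations do not change which transitions have positive probability. We may therefore redirect every nonterminal state that cannot reach $\top$ straight to $\bot$. This preserves $F$ and makes the chain *absorbing*: a terminal is reached almost surely from every state.

### 2.3 Treewidth and Local Memory

A *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge lies in some bag, and the bags containing any vertex form a nonempty subtree. The *treewidth* is the smallest possible maximum bag size, minus one. For a graph of treewidth $w$, a decomposition with bags of size at most $2w+2$ can be found in time $2^{O(w)}$ times a polynomial (Korhonen, 2021).

**Definition 1.** The *state graph* has vertex set $S$. It joins distinct $s$ and $s'$ if some action moves one to the other with positive probability. Its treewidth is $w$. The *local memory* $\nu$ is the largest number of nodes that occur with a single $s$ in the two-step chain.

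The initial belief and the terminals do not affect $w$. We always have $\nu\le|N|$.

## 3 Problem Statement

Fix a floor $\epsilon_p>0$ no larger than the smallest positive entry of $Z_0$. Let $\mathcal B_{a,s}(\delta)$ be the polytope of distributions $z$ that have the same support as $Z_0(\cdot\mid a,s)$ and satisfy, on that support,

$$
z(o)\ge\epsilon_p,\qquad |z(o)-Z_0(o\mid a,s)|\le\delta .
$$

Define the sticky worst case by

$$
F_S(\delta)=\max\{F(Z): Z(\cdot\mid a,s)\in\mathcal B_{a,s}(\delta)\text{ for all }a,s\}.
$$

**Problem 1 (Sticky Observation Robustness).** Given a POMDP, an FSC and a threshold $\theta\ge F(Z_0)$, find

$$
\delta_S(\theta)=\max\{\delta\in[0,1]:F_S(\delta)\le\theta\}.
$$

Under Remark 1, the discounted problem of Kraske et al. with allowed degradation $\Delta$ is the case $\theta=F(Z_0)+(1-\gamma)\Delta/c_{\max}$.

For a vector of radii $\boldsymbol\delta=(\delta_{a,s})$, let $F_{NS}(\boldsymbol\delta)$ be the largest failure probability when nature may choose a new member of $\mathcal B_{a,s}(\delta_{a,s})$ after every history.

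**Problem 2 (Tolerance Allocation).** Each pair $(a,s)$ has a finite menu of radii with prices. Choose one radius from each menu so that $F_{NS}(\boldsymbol\delta)\le\theta$ and the total price is smallest.

**Example 1.** A buffer has levels $1,\dots,M$, and each action changes the level by at most one. Overflow is $\top$ and emptying is $\bot$. The state graph is a path, so $w=1$ for every $M$, while the number of uncertain probabilities grows linearly. If the buffer starts low and drifts downward, its failure probability is exponentially small in $M$, and a relative guarantee is needed.

Table 1 summarizes the results for the sticky variant.

**Table 1.** Approximating the sticky worst case. The first three rows are infinite-horizon.

| Setting | Upper bound | Lower bound |
|---|---|---|
| General | $(L/\varepsilon)^{O((w+1)\nu)}$ | no exponent $o(w\nu)$ under ETH |
| Bounded treewidth, fixed FSC | $\operatorname{poly}(L/\varepsilon)$ | exact problem coNP-hard |
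| Planar, fixed FSC | $(L/\varepsilon)^{O(\sqrt{\lvert S\rvert})}$ | no $2^{o(\sqrt{\lvert S\rvert})}\operatorname{poly}(L/\varepsilon)$ under ETH |
| Tree, fixed FSC, finite horizon | | NP-hard at constant additive error |

## 4 General Solution Framework: Search over Value Gaps

In this section, $P$ is an absorbing chain on a set $Q$ with terminals $\top,\bot$ and $m$ other states. We write $f_P(q)$ for the probability of reaching $\top$ from $q$.

### 4.1 Certificates with Relative Slack

**Lemma 1.** Obtain $P'$ by multiplying the entries of $P$ by positive factors and renormalizing each row. Suppose any two factors in the same row have ratio at most $\lambda$. Then $\lambda^{-m}f_P\le f_{P'}\le\lambda^m f_P$.

*Proof.* Change one row $q$ at a time. Let $a(r)$, $b(r)$ and $c(r)$ be the probabilities that the chain started at $r$ first meets $\{\top,\bot,q\}$ at $\top$, $\bot$ and $q$, respectively, counting time zero. They do not depend on row $q$, and

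$$
f_P(q)=\frac{\sum_rP(q,r)a(r)}{\sum_rP(q,r)(a(r)+b(r))},
\qquad f_P(r)=a(r)+c(r)f_P(q).
$$

The denominator is positive because the chain is absorbing. Reweighting row $q$ changes the ratio by a factor in $[1/\lambda,\lambda]$, and hence does the same to each $f_P(r)$. ∎

A *potential* on a set $X\supseteq\{\top,\bot\}$ is a map $x:X\to[0,1]$ with $x(\top)=1$ and $x(\bot)=0$. If $X$ contains $q$ and its successors, define the expected upward and downward moves

$$
U_x(q)=\sum_rP(q,r)\,(x(r)-x(q))_+,\qquad
D_x(q)=\sum_rP(q,r)\,(x(q)-x(r))_+ .
$$

The Bellman equation at $q$ says that $U_x(q)=D_x(q)$. We relax it multiplicatively.

**Lemma 2.** Let $x$ be a potential on $Q$ and let $\lambda\ge1$.

1. If $U_x\le\lambda D_x$ at every nonterminal state, then $f_P\le\lambda^m x$.
2. If $D_x\le\lambda U_x$ at every nonterminal state, then $f_P\ge\lambda^{-m}x$.

*Proof.* For part 1, multiply every transition that lowers $x$ by $\lambda$ and renormalize. Along the resulting chain $P'$, the potential $x$ is a bounded supermartingale. Since $P'$ is absorbing, $f_{P'}\le x$. Now apply Lemma 1. For part 2, multiply the transitions that raise $x$ instead, which gives a submartingale. ∎

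### 4.2 Rounding and Gluing Potentials

**Definition 2.** Potentials $x$ and $y$ are *$\rho$-similar* on $X$ if, for all $q,r\in X$, the differences $x(q)-x(r)$ and $y(q)-y(r)$ are both zero or have ratio in $[1/\rho,\rho]$. A potential is *$\tau$-separated* if its distinct values differ by at least $\tau$.

Similarity factors multiply under composition. On a set containing $q$ and its successors, $\rho$-similarity changes each of $U(q)$ and $D(q)$ by a factor of at most $\rho$. Hence

$$
U_x(q)\le\lambda D_x(q)\quad\Longrightarrow\quad U_y(q)\le\lambda\rho^2D_y(q),
\tag{1}
$$

and the same holds with $U$ and $D$ exchanged.

**Lemma 3.** Let $|X|\le k$, $\rho>1$ and $0<\tau<1$. There is an explicit set $\mathcal N(X)$ of at most $k^k(1+\log_\rho(1/\tau))^k$ potentials such that every $\tau$-separated potential on $X$ is $\rho$-similar to one of them.

*Proof.* List the distinct values in increasing order. Round each gap between consecutive values up to the next power of $1/\rho$. The rounded gaps have sum in $[1,\rho]$, and we divide them by this sum. Each gap, and therefore each difference, changes by a factor in $[1/\rho,\rho]$. The result is determined by the rank of each element and by fewer than $k$ integer exponents in $[0,\log_\rho(1/\tau)]$. ∎

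Fix a rooted tree of depth $h$ whose bags $X_t$ cover $Q$ and contain both terminals. Assume the bags containing any state form a subtree. Call a family $(x_t)$ with $x_t\in\mathcal N(X_t)$ *coherent* if the potentials of adjacent bags are $\rho^2$-similar on their intersection. They need not agree there.

**Lemma 4.**

1. For every $\tau$-separated potential $f$ on $Q$, there is a coherent family in which each $x_t$ is $\rho$-similar to $f$ on $X_t$.
2. For every coherent family, there is a potential $x$ on $Q$ that equals $x_{\rm root}$ on the root bag and is $\rho^{2h}$-similar to each $x_t$ on $X_t$.

*Proof.* For part 1, apply Lemma 3 to each bag.

For part 2, proceed from the root, maintaining $\rho^{2j}$-similarity at depth $j$. When a bag $t$ of depth $j$ is reached, $x$ is defined within $X_t$ exactly on its intersection $Y$ with the parent bag. On $Y$, the potentials $x$ and $x_t$ are $\rho^{2j}$-similar.

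Let $\phi:[0,1]\to[0,1]$ interpolate linearly between the points $(x_t(q),x(q))$ for $q\in Y$. These include $(0,0)$ and $(1,1)$. By similarity, $\phi$ is well defined and its slopes lie in $[\rho^{-2j},\rho^{2j}]$. Set $x=\phi\circ x_t$ on $X_t$. This keeps the values on $Y$ and has the required similarity. ∎

A bag is thus described by $O(k)$ numbers. Recording the transition probabilities between all pairs of boundary states would take order $k^2$ numbers, which would lose the improvement for planar graphs.

### 4.3 Local Parametric Chains

**Definition 3.** A *local parametric chain of width $k$* is an absorbing chain with initial state $q_I$ and the following data.

- Parameter blocks range independently over nonempty rational polytopes, given by linear inequalities.
- Each row is either fixed or an affine function of one block. The set of positive transitions is the same for all parameter values.
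- The transition graph has a given tree decomposition with bags of size at most $k$, each containing $q_I$, $\top$ and $\bot$.
- For each block, some bag contains all states that depend on it, together with their successors.

A fixed row may have its successors spread over many bags. The next lemma removes this possibility.

**Lemma 5.** In polynomial time, a local parametric chain of width $k$ can be converted into one of width at most $4k$ in which every nonterminal state shares a bag with all its successors. The parameters and the failure probabilities of the original states are unchanged.

*Proof.* Duplicate bags to make the tree rooted and binary. Let $q$ have a fixed row, and let $t_q$ be the highest bag containing $q$. Assign each successor of $q$ to one bag containing both states. For a bag $t$ containing $q$, let $M(q,t)$ be the total probability of the successors assigned to $t$ or its descendants.

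Create a relay state $(q,t)$ whenever $M(q,t)>0$, and identify $(q,t_q)$ with $q$. The relay moves to a successor $r$ assigned to $t$ with probability $P(q,r)/M(q,t)$. It moves to the relay of a child $t'$ with probability $M(q,t')/M(q,t)$. These probabilities telescope to the original row.

Place each new relay in its own bag and in the parent bag. Every bag gains at most three relays per original member. ∎

After this conversion, assign each fixed row and each block to one bag that contains the states involved and their successors. We say that the bag *owns* them.

**Algorithm 1: Gap Search**

1. Apply Lemma 5. Let $m$ be the number of nonterminal states and $h$ the depth. Set $\rho=1+\varepsilon/(8m(h+1))$, and choose $\tau$ as in Lemma 6 below.
2. Call $x_t\in\mathcal N(X_t)$ *admissible* if the blocks owned by $t$ have values for which $D_{x_t}\le\rho^2U_{x_t}$ holds at every state depending on them and at every fixed row owned by $t$.
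3. Among coherent families of admissible potentials, find one that maximizes $x_{\rm root}(q_I)$.
4. Return the parameter values that witness its admissibility.

For fixed $x_t$, both $U_{x_t}$ and $D_{x_t}$ are affine in the parameters, so step 2 is a linear program. Step 3 proceeds from the leaves. It retains an admissible potential if every child has a retained potential that is $\rho^2$-similar to it on their intersection.

### 4.4 Analysis of Gap Search

We assume $0<\varepsilon\le1$, and may take $1/\varepsilon$ to be an integer. The choice of $\rho$ gives

$$
\rho^{4m(h+1)}\le e^{\varepsilon/2}\le1+\varepsilon .
\tag{2}
$$

Let $f^*$ be the maximum of $f_P(q_I)$ over the parameters.

**Lemma 6.** One can compute $\tau$, with $\log(1/\tau)$ polynomial in $L$ and $\log(1/\varepsilon)$, such that some parameter choice has a $\tau$-separated failure vector $f$ with $f(q_I)\ge\rho^{-m}f^*$.

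*Proof.* The vertices of the polytopes have polynomial bit length (Schrijver, 1986). Each positive transition probability attains its minimum at a vertex, so it is at least $2^{-\operatorname{poly}(L)}$.

By Carathéodory's theorem, the optimal value of each block is a convex combination of at most $L+1$ vertices. Round its coefficients up or down to multiples of $1/K$, preserving their sum. Each transition probability changes by at most $(L+1)/K$. For some $K$ of polynomial bit length, this is a change by a factor in $[\rho^{-1/2},\rho^{1/2}]$. Lemma 1 gives $f(q_I)\ge\rho^{-m}f^*$.

The vector $f$ solves a nonsingular rational linear system whose length has a polynomial bound known in advance. By Cramer's rule, its entries have a common denominator of polynomial bit length. Take $1/\tau$ larger than the resulting bound on that denominator. ∎

**Theorem 1.** On a local parametric chain of width $k$ and input length $L$, Gap Search returns parameters with $f_P(q_I)\ge f^*/(1+\varepsilon)$ in deterministic time $(L/\varepsilon)^{O(k)}$.

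*Proof.* The vector $f$ of Lemma 6 satisfies $D_f=U_f$. By (1), the coherent family obtained from it in Lemma 4 is admissible. Applying similarity to the pair $q_I,\bot$ shows that the optimum in step 3 is at least $\rho^{-m-1}f^*$.

Now glue the family chosen by the algorithm into a potential $x$, using Lemma 4. For the returned parameters, (1) gives $D_x\le\rho^{4h+2}U_x$ at every nonterminal state. Lemma 2 and (2) yield

$$
f_P(q_I)\ge\rho^{-(4h+2)m}x(q_I)\ge\rho^{-(4h+3)m-1}f^*\ge\frac{f^*}{1+\varepsilon}.
$$

Finally, $\log_\rho(1/\tau)$ is polynomial in $L/\varepsilon$. Each set $\mathcal N(X_t)$ therefore has $(L/\varepsilon)^{O(k)}$ members, all of bit length polynomial in $L/\varepsilon$. The algorithm solves one linear program per member and compares pairs of members along tree edges. ∎

The method also allows a scalar parameter to be shared by many distant states. In a *simple* parametric Markov chain, each row is fixed or has two successors with probabilities $p$ and $1-p$. Its *incidence graph* joins each state to its successors and to its parameter.

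**Corollary 1.** Suppose each parameter of a simple parametric Markov chain ranges over a closed rational interval in $(0,1)$, and the incidence graph has treewidth $w$. Then the maximum reachability probability can be approximated within a factor $1+\varepsilon$ in time $(L/\varepsilon)^{O(w+1)}$.

*Proof.* Make the chain absorbing as in Section 2.2, and add $q_I,\top,\bot$ to all bags. To each bag containing a parametric state, add its two successors and its parameter. These are neighbors of that state, so the result is still a tree decomposition. Insert the relays of Lemma 5. Bags now have size $O(w+1)$.

Restrict each parameter to a grid on which the odds $p/(1-p)$ increase by factors of $\rho$, starting from the left endpoint. By Lemma 1, this loses a factor of at most $\rho^m$. The grid sizes and bit lengths are polynomial in $L/\varepsilon$, so Cramer's rule gives a separation $\tau$ with $\log(1/\tau)$ polynomial in $L/\varepsilon$.

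Label each bag by a potential on its states and by grid values for its parameters. Require adjacent labels to agree on shared parameters, and test admissibility at these values. The proof of Theorem 1 then applies. ∎

## 5 Approximate Evaluation for the Sticky Variant

**Theorem 2.** Given a POMDP, an FSC and a floor $\epsilon_p>0$, each of the following can be computed in deterministic time $(L/\varepsilon)^{O((w+1)\nu)}$.

1. For a given $\delta$, a sticky perturbation $\hat Z$ of radius at most $\delta$ with
$$F(\hat Z)\le F_S(\delta)\le(1+\varepsilon)F(\hat Z).$$
2. For a given $\theta\ge F(Z_0)$, a radius $\hat\delta$ with $F_S(\hat\delta)\le\theta$ such that either $\hat\delta=1$ or $F_S(\hat\delta)>\theta/(1+\varepsilon)$.

In particular, $\delta_S(\theta/(1+\varepsilon))\le\hat\delta\le\delta_S(\theta)$ whenever the left side is defined.

*Proof.* Compute a decomposition of the state graph with bags of size at most $2w+2$. Replace each $s$ by its at most $2\nu$ states in the two-step chain, and add $q_I,\top,\bot$ to every bag. This is a tree decomposition of the two-step chain.

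Take the distributions $Z(\cdot\mid a,s)\in\mathcal B_{a,s}(\delta)$ as blocks. The states depending on such a block have the form $(s,n,1)$, and their successors have the form $(s,n',0)$. All of them lie in every bag that contained $s$. The chain is therefore local, of width at most $4(w+1)\nu+3$, and Theorem 1 proves part 1. The value $F(\hat Z)$ is computed exactly from a linear system.

For part 2, run part 1 with accuracy $\varepsilon/3$, and accept $\delta$ if $(1+\varepsilon/3)F(\hat Z)\le\theta$. An accepted radius has $F_S(\delta)\le\theta$. A rejected radius has $F_S(\delta)>\theta/(1+\varepsilon/3)$.

If $1$ is accepted, return it. Otherwise bisect $[0,1]$, keeping a safe lower endpoint $\delta^-$ and a rejected upper endpoint $\delta^+$. Return $\delta^-$ once

$$
\delta^+-\delta^-\le\frac{\varepsilon\epsilon_p}{12m},
$$

where $m$ counts the nonterminal states of the two-step chain.

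For any perturbation $Z$ of radius $\delta^+$, the model $Z'=Z_0+(\delta^-/\delta^+)(Z-Z_0)$ is a perturbation of radius $\delta^-$. Their entries differ by at most $\delta^+-\delta^-$, and their positive entries are at least $\epsilon_p$. Lemma 1 gives

$$
F_S(\delta^+)\le\Bigl(1+\frac{\varepsilon}{12m}\Bigr)^{2m}F_S(\delta^-)\le(1+\varepsilon/3)F_S(\delta^-).
$$

Hence $F_S(\delta^-)>\theta/(1+\varepsilon/3)^2\ge\theta/(1+\varepsilon)$. The number of bisection steps is $O(\log(m/(\varepsilon\epsilon_p)))$. ∎

The proof of part 2 works with any evaluator that meets the guarantee of part 1, even if its outputs are not monotone in $\delta$.

Graphs on $n$ vertices that exclude a fixed minor have treewidth $O(\sqrt n)$ (Alon, Seymour and Thomas, 1990). This gives the following consequence.

**Corollary 2.** If the state graph is planar, or excludes any fixed minor, both tasks in Theorem 2 take time $(L/\varepsilon)^{O(\nu\sqrt{|S|})}$.

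## 6 Tolerance Allocation for the Non-Sticky Variant

A single radius is limited by the most sensitive observation distributions. Problem 2 asks where accuracy is worth its price. We solve it with the other half of Lemma 2.

**Theorem 3.** Let $\epsilon_p>0$, and suppose some allocation has $F_{NS}\le\theta/(1+\varepsilon)$. In time $(L/\varepsilon)^{O((w+1)\nu)}$, one can find an allocation with $F_{NS}\le\theta$ whose price is at most that of every allocation with $F_{NS}\le\theta/(1+\varepsilon)$.

*Proof.* Use the decomposition of Theorem 2 and the relays of Lemma 5. For a fixed allocation, nature faces a finite absorbing MDP. Its actions at $(s,n,1)$ are the vertices of $\mathcal B_{\alpha(n),s}(\delta_{\alpha(n),s})$, and other points of this polytope are randomized actions. The MDP has an optimal deterministic memoryless strategy (Puterman, 1994). That strategy is a non-sticky perturbation, because the history determines $n$. This is the reduction from histories to nodes used by Kraske et al.

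The optimal value vector $f$ satisfies $U_f\le D_f$ for every action. It also solves a linear system of polynomial length. It is therefore $\tau$-separated for one $\tau=2^{-\operatorname{poly}(L)}$ that works for all allocations.

Define $\rho$ as in Algorithm 1. Call $x_t$ admissible if both conditions below hold.

- Every fixed row owned by $t$ satisfies $U_{x_t}\le\rho^2D_{x_t}$.
- Every pair $(a,s)$ owned by $t$ has a menu radius for which this inequality holds at all dependent states and for *all* distributions in the ball.

The second condition is checked by linear programming. The price of $x_t$ is the sum of the prices of the cheapest such radii. At the root, also require

$$
x_{\rm root}(q_I)\le\theta\rho^{-(4h+2)m}.
\tag{3}
$$

Dynamic programming over the tree finds a coherent admissible family of least total price. Return its radii.

To see that they are safe, glue the family into $x$. By (1), every memoryless strategy of nature satisfies $U_x\le\rho^{4h+2}D_x$. Lemma 2 and (3) give $F_{NS}\le\theta$.

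To bound the price, take any allocation with $F_{NS}\le\theta/(1+\varepsilon)$ and round its value vector by Lemma 4. By (1), the resulting family is admissible with that allocation's radii. Its root value is at most $\rho\theta/(1+\varepsilon)$, which satisfies (3) by (2). The dynamic program therefore pays no more than that allocation. ∎

The returned allocation is also safe against sticky perturbations. We do not claim that it is cheapest for the sticky variant.

## 7 Lower Bounds

Fix any rational $\delta_0\in(0,1/4]$ and set $\epsilon_p=1/4$. In the *gap problem*, we are promised that $F(Z_0)\le0.01$ and must distinguish

$$
F_S(\delta_0)\ge0.99\qquad\text{from}\qquad F_S(1)\le0.01 .
$$

At threshold $1/2$, the radius is below $\delta_0$ in the first case and equals $1$ in the second. Theorem 2 with $\varepsilon=1$ solves this problem.

**Theorem 4.** There are controllers $\pi_1,\pi_2,\dots$, where $\pi_b$ has $O(b)$ nodes, with the following properties.

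1. Deciding whether a graph has a clique of size $rb$ reduces, in time polynomial in the graph size, to the gap problem with controller $\pi_b$ and treewidth at most $r+7$. Consequently, under ETH, the gap problem has no algorithm with running time $g(w,\nu)L^{o(w\nu)}$ for any computable $g$. This holds on each of the families $b=1$, $r=1$ and $r=b$.
2. For $\pi_1$ and planar state graphs, the gap problem is NP-hard. Under ETH, $F_S(\delta_0)$ cannot be approximated on these graphs within a factor $1+\varepsilon$ in time $2^{o(\sqrt{|S|})}\operatorname{poly}(L/\varepsilon)$.
3. For $\pi_1$ and treewidth at most two, deciding whether $F_S(\delta_0)\le1/2$ is coNP-hard.

The proof is in Appendices A and B. Part 1 shows that treewidth and memory must both appear in the exponent, and that their product cannot be replaced by their sum.

**Corollary 3.** Let $\mathcal G$ be a minor-closed family of graphs. If $\mathcal G$ has bounded treewidth, then for every fixed controller, $F_S$ has a fully polynomial approximation scheme on state graphs in $\mathcal G$. Otherwise, the gap problem on $\mathcal G$ is NP-hard for the fixed controller $\pi_1$.

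*Proof.* Excluding any planar minor bounds the treewidth (Robertson and Seymour, 1986). A minor-closed family of unbounded treewidth therefore contains all planar graphs. Apply Theorems 2 and 4. ∎

Kraske et al. also consider finite horizons. The time remaining then acts as additional memory, and bounded treewidth no longer suffices.

**Proposition 1.** There are a fixed controller and a constant $c>0$ for which it is NP-hard to approximate the sticky worst-case undiscounted finite-horizon value within additive error $c$. This holds when the state graph is a tree, the horizon is unary, $\delta=\epsilon_p=1/4$, and the total reward lies in $[-1,1]$.

The proof is in Appendix C.

## 8 Conclusion and Future Work

For infinite-horizon objectives and support-preserving perturbations with a positive floor, sticky robustness can be approximated in polynomial time whenever treewidth and local memory are bounded. The number of uncertain probabilities is unrestricted, and the guarantee is relative. Under ETH, the product of these two quantities is the correct exponent up to a constant.

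These are complexity results. We have not implemented Gap Search or optimized the constant in its exponent, and a practical version would need to generate potentials on demand. We also leave open relative approximation when $\epsilon_p=0$, and the complexity of optimal tolerance allocation against sticky perturbations.

## References

- Alon, N., Seymour, P., and Thomas, R. (1990). A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3.
- Asadi, A., Chatterjee, K., Goharshady, A. K., Mohammadi, K., and Pavlogiannis, A. (2020). Faster algorithms for quantitative analysis of MCs and MDPs with small treewidth. *ATVA*.
- Baier, C., Hensel, C., Hutschenreiter, L., Junges, S., Katoen, J.-P., and Klein, J. (2020). Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. *Inf. Comput.* 272.
- Bienstock, D., and Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28.
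- Bovy, E. M., Probine, C., Suilen, M., Topcu, U., and Jansen, N. (2026). On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.
- Bovy, E. M., Suilen, M., Junges, S., and Jansen, N. (2024). Imprecise probabilities meet partial observability: game semantics for robust POMDPs. *IJCAI*.
- Chatterjee, K., Meggendorfer, T., Saona, R., and Svoboda, J. (2023). Faster algorithm for turn-based stochastic games with bounded treewidth. *SODA*.
- Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72.
- Chonev, V. (2019). Reachability in augmented interval Markov chains. *Reachability Problems*.
- Cygan, M., et al. (2015). *Parameterized Algorithms*. Springer.
- Faenza, Y., Muñoz, G., and Pokutta, S. (2022). New limits of treewidth-based tractability in optimization. *Math. Program.* 191.
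- Freidlin, M. I., and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer.
- Håstad, J. (2001). Some optimal inapproximability results. *J. ACM* 48.
- Ibarra, O. H., and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22.
- Junges, S., Katoen, J.-P., Pérez, G. A., and Winkler, T. (2021). The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119.
- Konsta, A.-M., Lluch Lafuente, A., and Matheja, C. (2024). What should be observed for optimal reward in POMDPs? arXiv:2405.10768.
- Korhonen, T. (2021). A single-exponential time 2-approximation algorithm for treewidth. *FOCS*.
- Kraske, B., Ho, Q. H., Rossi, F., Lahijanian, M., and Sunberg, Z. (2026). Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256.
- O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65.
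- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Quatmann, T., Dehnert, C., Jansen, N., Junges, S., and Katoen, J.-P. (2016). Parameter synthesis for Markov models: faster than ever. *ATVA*.
- Robertson, N., and Seymour, P. D. (1986). Graph minors V: excluding a planar graph. *J. Combin. Theory B* 41.
- Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
- Solan, E. (2003). Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16.
- Zvizdenco, A., Veiga Bosquetti, A. C., Lluch Lafuente, A., and Matheja, C. (2026). Scaling observation-aware planning in uncertain domains. arXiv:2605.22364.

## A From Polynomials to Observation Models

Let $G$ be a connected graph with a variable $u_v$ at each vertex. Give each vertex ports numbered $1,\dots,\max(12,b)$, each leading to itself or to a neighbor. A word over the port numbers and a letter $\mathsf R$ describes a walk. A number follows that port, and $\mathsf R$ reads the current variable. A starting vertex and a word thus define a monomial, the product of the variables read.

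Let $\mathcal W_b$ consist of the words

$$
\mathsf R^i\ \ (0\le i\le8),\qquad
\mathsf R^i\,p\,\mathsf R^j\ \ (i+j\le8,\ p\le11),\qquad
\mathsf R\ 12\ p\ \mathsf R\ \ (p\le b).
$$

These words have $O(b)$ suffixes in total. A polynomial is *$b$-readable on $G$* if each of its monomials arises from some vertex and some word of $\mathcal W_b$.

**Lemma 7.** Let $\Phi$ be a rational polynomial that is $b$-readable on $G$. Let $B,\zeta>0$ be rational, and suppose $\Phi(0)\ge\zeta$. Write

$$
\Psi(u)=\Phi\Bigl(\frac{Bu}{2\delta_0}\Bigr)-\frac\zeta2=\sum_{j=1}^J\kappa_j\,\mu_j(u),
\qquad C=\sum_j|\kappa_j|,\qquad \beta=\frac{\zeta}{2C},
$$

where the $\mu_j$ are monomials and $\kappa_j\ne0$. For an integer $\ell\ge1$, put

$$
\varphi=\frac{(1-\beta)^\ell}{(1-\beta)^\ell+(1+\beta)^\ell}.
$$

In time polynomial in $\ell$ and the input length, one can construct a POMDP with $(2\ell-1)(|V(G)|+J)$ states. Its state graph has treewidth at most $\max(\operatorname{tw}(G),1)$ and is planar if $G$ is. Under a controller $\pi_b$ that depends only on $b$ and has $O(b)$ nodes:

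1. $F(Z_0)\le\varphi$.
2. If $\Phi\ge\zeta$ everywhere, then $F_S(1)\le\varphi$.
3. If $\Phi$ has a zero in $[-B,B]^{V(G)}$, then $F_S(\delta_0)\ge1-\varphi$.

*Proof.* Choose a starting vertex $v_j$ and a word $\omega_j$ for each $\mu_j$. Attach a new leaf $z_j$ to $v_j$, and fix a rooted spanning tree of the enlarged graph. The POMDP consists of copies $1,\dots,2\ell-1$ of this graph and starts at the root of copy $\ell$. Its actions are as follows.

- *Descend* moves to a child in the spanning tree. The probability of a child is proportional to the sum of $|\kappa_j|$ over the leaves $z_j$ in its subtree. Entering $z_j$ produces the observation $(\operatorname{sign}\kappa_j,\omega_j)$.
- *Ascend* moves to the parent, or stays at the root. Ending at the root produces the observation *root*.
- Each port number is an action that follows that port.
- $\mathsf R$ stays in place and produces $+1$ or $-1$, each with nominal probability $1/2$.
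- *Exit*$_+$ and *Exit*$_-$ move from the root of copy $i$ to the root of copy $i-1$ and $i+1$, respectively. Copy $0$ means $\bot$, and copy $2\ell$ means $\top$.

All other observations are a deterministic blank, and unspecified transitions are self-loops. Only the observations of $\mathsf R$ can be perturbed. The state graph is contained in a graph formed from copies of $G$ by adding leaves and bridges. This proves the claims about treewidth and planarity.

The controller works in rounds. It descends until it observes a pair $(\sigma,\omega)$, ascends once, and executes $\omega$, multiplying $\sigma$ by each reading. It then ascends until it observes *root* and plays *Exit*$_\sigma$. It stores only its phase, a sign and a suffix of a word, so it has $O(b)$ nodes.

Fix a sticky model, and let $u_v$ be the mean reading at $v$ in some copy. A round in that copy reaches $z_j$ with probability $|\kappa_j|/C$. Readings are independent, so the final sign has mean $\Psi(u)/C$. The round therefore moves toward $\bot$ with probability

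$$
\tfrac12\bigl(1+\Psi(u)/C\bigr).
$$

In cases 1 and 2, this probability is at least $(1+\beta)/2$ in every copy. Couple the rounds with a random walk that has exactly this probability. The gambler's ruin formula bounds the failure probability by $\varphi$.

In case 3, take a zero $y$ and use $u=2\delta_0y/B$ in every copy. The probabilities $(1\pm u_v)/2$ are within $\delta_0$ of $1/2$ and are at least $1/4$. Here $\Psi(u)/C=-\beta$, so the failure probability is $1-\varphi$. ∎

For $\ell=1$ we have $\varphi=(1-\beta)/2$. For $\ell=\lceil5/\beta\rceil$ we have $\varphi\le e^{-5}<0.01$.

## B Proof of Theorem 4

In each reduction, $\Phi$ is the sum of the squares of a list of expressions. If $\Phi<\eta^2$, then each expression has absolute value below $\eta$. We also use that $|e^2-e|<\eta$ places $e$ within $2\eta$ of some $\bar e\in\{0,1\}$.

**Part 1.** Take a graph on $\{1,\dots,n\}$ with at least one edge, and assume $2\le rb\le n$. List its edges in both orientations as $(c_l,d_l)$ for $l=1,\dots,M$. Introduce variables $y_1,\dots,y_{rb}$. For each pair $i<j$, introduce separate variables $e_l,A_l,B_l,C_l$, with $A_0=B_0=C_0=0$, and the expressions

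$$
e_l^2-e_l,\qquad A_l-A_{l-1}-c_le_l,\qquad B_l-B_{l-1}-d_le_l,\qquad C_l-C_{l-1}-e_l,
$$

$$
C_M-1,\qquad A_M-y_i,\qquad B_M-y_j .
$$

A clique gives a zero of $\Phi$ with coordinates in $[0,n]$, by selecting the appropriate edge for each pair. Also $\Phi(0)\ge1$.

Conversely, suppose $\Phi<\eta^2$ with $\eta=1/(8Mn)$. For each pair,

$$
\Bigl|\sum_l\bar e_l-1\Bigr|<(3M+1)\eta<1,
$$

so exactly one $\bar e_l$ equals $1$. For this $l$, both $|y_i-c_l|$ and $|y_j-d_l|$ are below $(1+M+2Mn)\eta\le1/2$. The integers nearest to the $y_i$ are therefore pairwise adjacent and form a clique.

Define $G$ as follows. It has a path of $r$ hubs, whose variables are unused. Each hub has $b$ of the vertices $y_i$ as leaves, reached by ports $1,\dots,b$. For each pair $i<j$, arrange its variables in layers $\{e_l,A_l,B_l,C_l\}$, and join all vertices in the same or consecutive layers. This uses at most 11 ports per vertex. Port 12 joins $A_M$ to the hub of $y_i$, and $B_M$ to the hub of $y_j$.

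The polynomial $\Phi$ is $b$-readable on $G$. Bags consisting of all hubs together with either two consecutive layers or one leaf show that $\operatorname{tw}(G)\le r+7$.

Apply Lemma 7 with $B=n$, $\zeta=\eta^2$ and $\ell=\lceil5/\beta\rceil$. Both $1/\beta$ and the output length are $n^{O(1)}$, with an exponent independent of $r$ and $b$. This gives the reduction.

The resulting instances have $w\nu=O(rb)$. Under ETH, $k$-Clique has no algorithm with running time $g(k)n^{o(k)}$ for computable $g$ (Chen et al., 2006). This proves the lower bound. For the family $r=b$, first add universal vertices so that the clique size is a square.

**Part 2.** Let $G$ be a connected planar graph with $n\ge2$ vertices. For each vertex $v$ and each edge $vv'$, use the expressions

$$
y_v(y_v^2-1),\qquad \bigl((y_v-y_{v'})^2-1\bigr)\bigl((y_v-y_{v'})^2-4\bigr).
$$

A proper coloring by $\{-1,0,1\}$ is a zero of $\Phi$, and $\Phi(0)\ge16$.

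Suppose $\Phi<1/64$. The quantity $|y(y^2-1)|$ is at least $3/4$ of the distance from $y$ to $\{-1,0,1\}$, so each $y_v$ is within $1/6$ of a color. The endpoints of a monochromatic edge would differ by at most $1/3$, making its expression larger than $1$. Rounding therefore gives a proper coloring.

A planar graph can be oriented with out-degree at most five, so $\Phi$ is $1$-readable. Apply Lemma 7 with $B=1$ and $\zeta=1/64$. Then $J=O(n)$ and $1/\beta=O(n)$.

Planar 3-Coloring is NP-hard, and under ETH it has no $2^{o(\sqrt n)}$ algorithm (Cygan et al., 2015, Chapter 14). Taking $\ell=\lceil5/\beta\rceil$ proves that the gap problem is NP-hard. Taking $\ell=1$ gives $O(n)$ states, with $F_S(\delta_0)\ge(1+\beta)/2$ for colorable graphs and $F_S(\delta_0)\le(1-\beta)/2$ otherwise. An approximation with $\varepsilon=\beta$ separates these cases, which proves the second claim.

**Part 3.** We use the standard partial-sum encoding of Subset Sum. Given positive integers $a_1,\dots,a_M$ and a positive integer target $t$, set $A_0=0$ and use the expressions

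$$
e_l^2-e_l,\qquad A_l-A_{l-1}-a_le_l,\qquad A_M-t .
$$

Let $B=\sum_la_l$ and $\eta=1/(4B)$. A solution gives a zero with coordinates in $[0,B]$, and $\Phi(0)\ge1$. If $\Phi<\eta^2$, then

$$
\Bigl|\sum_la_l\bar e_l-t\Bigr|<(M+1+2B)\eta\le1,
$$

so $\bar e$ is a solution.

The polynomial is $1$-readable on the graph that joins variables occurring in the same expression. This graph has treewidth at most two. Lemma 7 with $\zeta=\eta^2$ and $\ell=1$ gives an instance of polynomial length in which $F_S(\delta_0)>1/2$ exactly when a solution exists. ∎

## C Proof of Proposition 1

Take a graph on $\{1,\dots,n\}$ with a nonempty edge set $E$. The POMDP has a path $v_1,\dots,v_n$. For each edge $\{i,j\}$ with $i<j$, attach to $v_i$ a new path of length $n-(j-i)$. The initial belief is uniform on the far ends of these attached paths. The state graph is a tree.

The action *advance* moves along an attached path toward $v_i$, and along the main path toward $v_n$. On entering a main-path state, it produces $+1$ or $-1$, each with nominal probability $1/2$. For $p\in\{-2,\dots,2\}$, the action *pay* $p$ stays in place and earns reward $p$. All other observations are blank, and all other rewards are zero.

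The controller alternates between advancing and paying. It pays zero until it receives its first reading. From then on, it pays the amount that makes the accumulated reward equal to the product of its first and latest readings. This requires a fixed number of nodes.

Set the horizon to $2n$. A run started for the edge $\{i,j\}$ takes its first reading at $v_i$ and its last at $v_j$. If $u_i\in[-1/2,1/2]$ is the mean reading at $v_i$, the value is

$$
\frac1{|E|}\sum_{\{i,j\}\in E}u_iu_j .
$$

This function is affine in each variable, so its minimum is attained at a vertex of the box. The minimum equals

$$
\frac14\Bigl(1-\frac{2\operatorname{MaxCut}}{|E|}\Bigr).
$$

An additive error $c$ in this value determines the maximum cut within $2c|E|\le4c\operatorname{MaxCut}$. For a sufficiently small constant $c$, that approximation is NP-hard (Håstad, 2001). ∎
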